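# Which Tasks Can Markov Reward Express in Every Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a Markov reward can express a task depends on the environment. We ask which tasks, given as sets of acceptable policies, can be expressed whatever the dynamics, when the reward may be redesigned for each transition function that keeps all states reachable. With two actions we give a complete classification: these tasks are the priority lists, possibly ending in one of four explicit exceptions. We then prove that for any fixed number of actions, and for every task on $n$ states, the error of the best reward in the worst environment equals the error of the best priority list up to $O(n^{-c})$. In particular, there are environments in which no Markov reward captures "act correctly in most states" appreciably better than chance.

## 1 Introduction

What can a designer promise to express through reward before she has seen the environment? Abel et al. [1] showed that some tasks cannot be expressed by a Markov reward under any dynamics, and gave a linear program that decides expressibility once the dynamics are given. A task, however, is usually chosen first, and the dynamics are measured later. We study the tasks for which the later step can never fail. There are three parts to the study.

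**1. Universal Tasks.** We fix the states, actions, discount and start state, and let the transition function vary. A task is *universal* if each transition function that keeps all states reachable admits some reward expressing it. The designer sees the dynamics exactly before choosing the reward, so a failure cannot be blamed on missing information.

**2. Priority Lists.** A priority list is a sequence of rules such as "reject any policy that runs on the stairs; otherwise accept any policy that stops at the door; otherwise reject." Rewards of rapidly decreasing magnitude express such a list in any of our environments. Numerical reward appears to offer much more, since it can trade several small mistakes against one large one. The question is how much of this extra power survives a change of dynamics.

**3. Main Results.** Almost none of it does. With two actions, we classify the universal tasks exactly (Theorem 4.1). With any number of actions, a universal task that ignores two states is a priority list (Corollary 4.2). Allowing errors does not help: in the worst environment, reward approximates each task essentially as well as a priority list does, and no better (Theorem 4.3).

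## 2 Background

An environment is a tuple $(\mathcal S,\mathcal A,T,\gamma,s_0)$ with $n$ states, $k\ge2$ actions and $\gamma\in(0,1)$. Everything except $T$ is fixed throughout. A policy is a vector $x\in\mathcal A^{\mathcal S}$. A reward is a function $r(s,a)$, and $V^x(s_0)$ is the expected discounted return of $x$. We use standard facts about finite MDPs from Puterman [8].

### 2.1 Other Perspectives on Expressivity

**Fixed Environments.** The closest work is that of Abel et al. [1]. Their Proposition 4.2 gives a task that is expressible for no $T$, and their Theorem 4.7 shows that a single state-based reward need not serve two environments. Miura [6] characterizes expressibility for a given $T$ by the disjointness of two convex hulls of visitation vectors. Our results determine when those hulls are disjoint for all $T$.

**Axioms and Richer Objectives.** Bowling et al. [2] axiomatize the preferences over outcome distributions that reward can represent. Skalse and Abate [12] identify multi-objective, risk-sensitive and modal objectives that it cannot. Shakerinava et al. [11] obtain lexicographic objectives by weakening the axioms of expected utility. Here lexicographic structure arises as a limitation of ordinary scalar reward.

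**Threshold Functions.** Priority lists are Rivest's decision lists with one test per rule [9]. In the Boolean case they are also called linear read-once functions. Lozin et al. [4] determine the minimal threshold functions outside this class, which appear below as the apex tasks.

**Social Choice.** In social choice, insensitivity to separate rescalings of individual utilities leads to dictatorship [3, 10]. That idea guides our negative results, with visitation frequencies supplying the rescalings. Those theorems do not apply directly, because our designer sees the dynamics and can undo any fixed rescaling.

## 3 An Account of Universal Expressivity

We use the range version of the *set of acceptable policies* (SOAP) of [1].

**Definition 3.1.** A *task* is a function $f:\mathcal A^{\mathcal S}\to\{0,1\}$, where $1$ means acceptable. A reward *realizes* $f$ under $T$ if $V^x(s_0)>V^y(s_0)$ whenever $f(x)=1$ and $f(y)=0$.

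Reward cannot see what a policy does in a state it never visits, so we set that obstruction aside.

**Definition 3.2.** A transition function is *covering* if every policy reaches every state from $s_0$ with positive probability. A task is *universal* if, for every covering $T$, some reward realizes it under $T$.

**Definition 3.3.** A *priority list* is a sequence of rules $(s,a,v)$ with $v\in\{0,1\}$, followed by a default verdict. It gives $x$ the verdict $v$ of the first rule with $x_s=a$, and the default if there is none.

**Definition 3.4.** Let $\mathcal A=\{0,1\}$. An *exception* on $m\ge3$ states is one of the following tasks, up to permuting the states and swapping the two actions at any of them.

| Name | States | Accepts $x$ exactly when |
|---|---|---|
| Ball | $m\ge3$ | at most one $x_i$ is $0$ |
| Co-ball | $m\ge3$ | at least two $x_i$ are $1$ |
| Apex | $m\ge3$ | $x_1=1$ and some other $x_i=1$, or $x_2=\dots=x_m=1$ |
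| Spectator | $m=4$ | at least two of $x_1,x_2,x_3$ are $1$ |

For $m=3$, the first three all equal the majority of three.

## 4 Analysis: Markov Reward Across Environments

All proofs are in Appendix B.

### 4.1 Exact Expression

**Theorem 4.1.** *Let $k=2$. A task is universal if and only if it has one of two forms:*

1. *a priority list;*
2. *a possibly empty sequence of rules testing distinct states, followed, when no rule fires, by an exception on all the untested states.*

The obstruction is that the action in one state can change how often other states are visited. One reward must then work under several different weightings of the states. Strict priorities tolerate this, while a balanced trade-off usually does not.

**Example: Majorities.** When actions do not affect transitions, every weighted vote among the states is realizable. Yet the majority of five states is not universal. The majority of three designated states is universal when $n$ is three or four, and is not universal when $n\ge5$.

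Say that $f$ *ignores* $s$ if it does not depend on $x_s$. Ignored states remove the exceptions, for any number of actions.

**Corollary 4.2.** *Suppose that $f$ ignores two states, or that $k\ge3$ and $f$ ignores one. Then $f$ is universal if and only if it is a priority list.*

The spectator shows that two ignored states are needed when $k=2$.

### 4.2 Approximate Expression

A task can fail to be universal because of a handful of policies. We next measure how large the failure is. Let $\operatorname{dist}(f,f')$ be the fraction of policies on which two tasks disagree, and define

$$\operatorname{err}(f,T)=\min_{f'\text{ realizable under }T}\operatorname{dist}(f,f'),\qquad \operatorname{err}_{\rm list}(f)=\min_{f'\text{ a priority list}}\operatorname{dist}(f,f').$$

**Theorem 4.3.** *For each $k\ge2$ there are constants $K,c>0$, depending only on $k$, such that every task satisfies*

$$\operatorname{err}_{\rm list}(f)-Kn^{-c}\ \le\ \max_{T\text{ covering}}\operatorname{err}(f,T)\ \le\ \operatorname{err}_{\rm list}(f).$$

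The task here is arbitrary and may depend on every state. The proof selects a few states and lets their actions rescale the visitation of the others. For most choices of those actions, any reward behaves like a priority list on blocks of states. A random choice of blocks ensures that such lists have almost no advantage over ordinary ones.

**Example: Acting Correctly in Most States.** Let $k=2$, let $n$ be odd, and let $f$ be the majority of all $n$ actions. A priority list is within distance $2^{-t}$ of a function of $t$ states. Conditioning on $t$ actions changes the probability of $f=1$ by $O(t/\sqrt n)$. Hence $\operatorname{err}_{\rm list}(f)=\frac12-o(1)$. So a task that is exactly realizable in some environments has error $\frac12-o(1)$ in another.

### 4.3 Other Aspects of Universality

Abel et al. also consider designing one reward for a finite set of environments. Requiring this for all finite sets removes the exceptions as well.

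**Proposition 4.4.** *A task is a priority list if and only if, for every finite set of covering transition functions, a single reward $r(s,a)$ realizes it under all of them.*

One can also ask for a complete ranking of the policies in place of two classes.

**Proposition 4.5.** *If $n\ge4$, every strict total order on the policies fails, for some covering $T$, to be induced by any reward.*

## 5 Conclusion

Up to explicit exceptions or a vanishing error, the tasks that Markov reward is guaranteed to express are the priority lists. Its ability to trade off decisions in different states therefore depends on the dynamics. We leave open the exact classification when $k\ge3$ and the task depends on every state, and the best rate in Theorem 4.3.

## A Anticipated Questions

*(Q1) Why restrict to covering transition functions?*

Otherwise we would admit the environment that never leaves $s_0$. Only tasks determined by the action at $s_0$ would then be universal.

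*(Q2) What about equal-SOAPs and trajectory orders, the other task types of [1]?*

For these the dynamics play no role. Under a covering $T$, a policy is optimal exactly when it takes an optimal action in every state, so the realizable equal-SOAPs are the product sets (compare [12, Appendix B]). The return of a given trajectory does not involve $T$.

*(Q3) Would rewards $r(s,a,s')$ help?*

For a given $T$, they can be replaced by their expectations over $s'$. So all results except Proposition 4.4, which is stated only for $r(s,a)$, apply to them unchanged.

*(Q4) What do the hard environments look like?*

They are trees: from each state the agent either descends to a child or returns to the start. In Theorem 4.3 some transition probabilities are very small. We make no claim about environments in which all states are visited at comparable rates.

## B Proofs

### B.1 Common Tools

A *box* is a product of nonempty sets of actions, one for each state. A real function *separates* $f$ on a box if it is positive where $f=1$ and negative where $f=0$.

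**Excursions.** Let $T$ be covering and put $P_{s,a}=\gamma T(\cdot\mid s,a)+(1-\gamma)\delta_{s_0}$. Under $P$, each policy $x$ gives an irreducible chain. Its stationary state–action distribution $\rho^x$ satisfies $\rho^x\cdot r=(1-\gamma)V^x(s_0)$. Since a constant may be added to $r$, a task is realizable exactly when some map $x\mapsto\rho^x\cdot r$ separates it.

Dividing $\rho^x\cdot r$ by the stationary probability of a state $z$ gives the expected total reward of an excursion from $z$ back to $z$. We may therefore use this quantity to separate instead.

**Peeling.** A pair $(s,a)$ of a box is *decisive* if $s$ has at least two actions in the box and $f$ is constant on the policies of the box with $x_s=a$. Call $f$ *stuck* on a box if it is nonconstant there and has no decisive pair.

Delete decisive pairs one at a time, recording each as a rule, until $f$ is constant or stuck. If it becomes constant, $f$ is a priority list. Conversely, a priority list can be peeled to a constant by following its rules.

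Suppose $\rho^x\cdot r$ separates $f$ after the deletion of $(s,a)$. Since $\rho^x(s,a)>0$ exactly when $x_s=a$, giving $r(s,a)$ a large value of the appropriate sign separates $f$ before the deletion. Starting from $r\equiv\pm1$, we see that **priority lists are universal**. The same construction gives one reward for any finite set of covering transition functions.

**Lemma B.1.** *Suppose $f=\mathbf 1[\sum_i u_i(x_i)>\theta]$ is nonconstant on a box. If the range (maximum minus minimum) of some $u_i$ on the box is at least the sum of the other ranges, then there is a decisive pair.*

*Proof.* The smallest sum that uses a maximizer of $u_i$ is at least the largest sum that uses a minimizer. So either the maximizer is always accepted or the minimizer is always rejected. ∎

**Trees.** A *weighted tree* is a rooted tree on the states, with a factor $p_v(a)>0$ for each non-root state $v$ and each action $a$ of its parent. Set $N_{\rm root}(x)=1$, and $N_v(x)=N_u(x)p_v(x_u)$ when $u$ is the parent of $v$. Define

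$$\Phi_r(x)=\sum_v N_v(x)\,r(v,x_v).$$

**Lemma B.2.** *For each weighted tree there is a covering $T$ such that every task realizable under $T$ is separated by some $\Phi_r$.*

*Proof.* We first show that the root can be moved from $u$ to a child $v$ without changing which tasks are separated. Divide $\Phi_r$ by $p_v(x_u)$. The result has the same form for the tree rooted at $v$ in which $u$ has factor $1$ and each other child $v'$ of $u$ has factor $p_{v'}(a)/p_v(a)$. The reward $r(u,a)$ becomes $r(u,a)/p_v(a)$. So we may assume that the root is $s_0$.

Multiplying all factors by a common positive constant can also be absorbed into $r$. Thus we may assume that, for each $(u,a)$, the factors of the children of $u$ sum to at most $1$. Let $T$ move from $u$ to its child $v$ with probability $p_v(a)$, and to $s_0$ otherwise. This $T$ is covering. The expected reward of an excursion from $s_0$ is $\sum_v\gamma^{\operatorname{depth}(v)}N_v(x)r(v,x_v)$, which has the required form. ∎

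Call a task *tree-separable* if for every weighted tree some $\Phi_r$ separates it. Universal tasks are tree-separable by Lemma B.2.

Tree-separability passes to sub-boxes, by giving the deleted actions arbitrary factors. States with only one remaining action may then be dropped: attach them to the root as leaves with factor $1$, and absorb their rewards into that of the root. The property is also preserved by relabeling and by exchanging acceptance with rejection.

### B.2 Exact Expression

**Theorem 4.1.** *For $k=2$, the universal tasks are the priority lists and the sequences of rules that end in an exception on all untested states.*

*Proof.* Peel a universal task. If it becomes constant, it is a priority list. Otherwise the remaining task is tree-separable and stuck, and Lemma B.3 shows that it is an exception.

For the converse, the peeling argument reduces us to separating the exception on the final box. Give reward zero to the tested states, each of which has one action left, and observe the chain only while it is in an untested state. The observed chain has rows depending only on the current state and action, and is irreducible under every policy. Lemmas B.4 and B.5 now apply. ∎

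Below, $e_i$ is the $i$th unit vector and $\mathbf 1$ is the all-ones vector.

**Lemma B.3.** *A tree-separable task $f$ that is stuck on $\{0,1\}^m$ is an exception.*

*Proof.* We use induction on $m$. A tree with all factors $1$ shows that $f$ is a linear threshold function. Relabel so that its weights satisfy $w_1\ge\dots\ge w_m\ge0$. Then acceptance is preserved by changing a $0$ to a $1$, and by moving a $1$ to an earlier position. For a monotone task, being stuck means that

$$f(e_i)=0\quad\text{and}\quad f(\mathbf 1-e_i)=1\qquad\text{for all }i.\tag{1}$$

This forces $m\ge3$, and for $m=3$ it forces majority. Assume $m\ge4$.

Let $f_0,f_1$ be the restrictions to $x_m=0$ and $x_m=1$. Call $u$ a *weight vector* of a task if $u\cdot y>u\cdot y'$ for all accepted $y$ and rejected $y'$. The star with root $m$ and factors $p_i(0)=1$, $p_i(1)=\lambda_i$ gives the following.

> **(R)** For every positive $\lambda\in\mathbb R^{m-1}$, there is a weight vector $u$ of $f_0$ such that $(\lambda_iu_i)_i$ is a weight vector of $f_1$. The same holds with $f_0$ and $f_1$ exchanged.

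Taking $\lambda=(m-2,1,\dots,1)$ yields a consequence that we use twice.

> **(D)** It is impossible that all weight vectors of one restriction satisfy $u_1>u_j$ for every $j>1$, while all weight vectors of the other satisfy $u_1<\sum_{j>1}u_j$.

Put $\alpha=f(e_1+e_m)$ and $\beta=f(\mathbf 1-e_1-e_m)$.

*Case 1: $\alpha=1$, $\beta=0$.* For all $j>1$, the policy $e_1+e_j$ is accepted and $\mathbf 1-e_1-e_j$ is rejected. With (1), this makes $f$ the apex.

*Case 2: $\alpha=\beta=1$.* Let $p<m$ be the largest index with $f(e_p+e_m)=1$. If $p=m-1$, every pair is accepted and $f$ is the co-ball.

If $p=1$, then $f_1$ accepts $e_1$ and rejects every other $e_j$. Also $f_0$ rejects $e_1$ and accepts $e_2+\dots+e_{m-1}$. This contradicts (D).

If $2\le p\le m-2$, keep the states $1,2,m-1,m$, rename them $1,2,3,4$, and fix all others to $0$. Then $0110$ and $1001$ are accepted, while $0100$, $0011$ and $1000$ are rejected. Take the path $1\to4\to3\to2$ with factors $1$, $1+x_4$ and $2-x_3$, so that

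$$\Phi_r(x)=r(1,x_1)+r(4,x_4)+(1+x_4)\big[r(3,x_3)+(2-x_3)\,r(2,x_2)\big].$$

Comparing coefficients shows that, for every $r$,

$$2\Phi_r(0110)+\Phi_r(1001)=\Phi_r(0100)+\Phi_r(0011)+\Phi_r(1000).$$

Separation would make the left side positive and the right side negative.

*Case 3: $\alpha=\beta=0$.* Case 2 applies to $1-f(\mathbf 1-x)$, so $f$ is the ball.

*Case 4: $\alpha=0$, $\beta=1$.* Both restrictions satisfy (1), so both are exceptions by induction. They are monotone and respect the order of the states, so they are labeled exactly as in Definition 3.4. If $m=4$, both are majority and $f$ is the spectator. For $m\ge5$ we rule out every possibility.

- *One restriction is the apex.* For $j>1$, choose $l\notin\{1,j\}$ with $l<m$. The apex accepts $e_1+e_l$ and rejects $e_j+e_l$, which forces $u_1>u_j$. By (1), the other restriction forces $u_1<\sum_{j>1}u_j$. This contradicts (D).

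- *Neither is the apex, and one is a ball or co-ball.* Weight vectors $u$ of that restriction satisfy $u_2,u_3<u_1+u_4$. Weight vectors $u'$ of the other satisfy $u'_1,u'_4<u'_2+u'_3$. Apply (R) with $\lambda_1=\lambda_4=4$ and all other $\lambda_i=1$. We obtain $4(u_1+u_4)<2(u_2+u_3)<4(u_1+u_4)$.

- *Both are spectators.* Then $m=5$ and $f$ is the majority of $x_1,x_2,x_3$. Let the root $2$ have children $4$ and $5$, with factors $1$. Make $1$ a child of $4$ with factor $3^{x_4}$, and $3$ a child of $5$ with factor $3^{x_5}$. For $u_i=r(i,1)-r(i,0)$, separation requires $3u_1<u_2+u_3$, $\;3u_3<u_1+u_2$ and $u_2<u_1+u_3$. The sum of the first two contradicts the third. ∎

In the next two lemmas, $(P_{s,a})$ is any family of transition rows on $m$ states that is irreducible under every policy.

**Lemma B.4.** *The ball, co-ball and apex are each separated by some $x\mapsto\rho^x\cdot r$.*

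*Proof.* For the co-ball, set $r(i,0)=0$ and $r(i,1)=1/\rho^{e_i}(i,1)$. Then $\rho^0\cdot r=0$ and $\rho^{e_i}\cdot r=1$. Let $x$ have at least two ones. Put $t_i=\rho^x(i,1)/\rho^{e_i}(i,1)$ and $t=\sum_it_i=\rho^x\cdot r$.

The vector $\rho^x-\sum_it_i\rho^{e_i}$ satisfies the flow-balance equations, vanishes on every pair $(i,1)$, and has total mass $1-t$. By irreducibility it equals $(1-t)\rho^0$. Its entry at $(i,0)$ is negative when $x_i=1$, because $t_j>0$ for some $j\ne i$. Hence $t>1$. Subtracting a constant slightly above $1$ from $r$ separates the co-ball. Swapping the actions and negating the reward handles the ball.

For the apex, let $h(s)$ be the maximum expected time to hit state $1$, with $h(1)=0$. For $s\ne1$, the Bellman equation gives $\delta(s,a):=h(s)-P_{s,a}h\ge1$. By telescoping, the expected total of $\delta$ over the part of an excursion from $1$ spent outside $1$ is $P_{1,x_1}h$. This does not depend on $x_2,\dots,x_m$.

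Set $r(s,1)=\delta(s,1)$ and $r(s,0)=0$ for $s\neq1$. Every state has a positive expected number of visits per excursion. So for each fixed $x_1$, the excursion reward is uniquely smallest when all other actions are $0$, and uniquely largest when all are $1$. Choose $r(1,1)$ so that only the smallest is negative, and $r(1,0)$ so that only the largest is positive. ∎

**Lemma B.5.** *The spectator is separated by some $x\mapsto\rho^x\cdot r$.*

*Proof.* We first choose $r$ on states $1,2,3$. For $x\in\{0,1\}^3$, let $W^x(s)$ be the expected reward collected from $s$ before hitting state $4$, with $W^x(4)=0$. Let $\Lambda_c(x)=P_{4,c}W^x$ for $c\in\{0,1\}$.

The six policies with one or two ones form a hexagon. An edge $e$ from $x$ to $y=x+e_i$ has *type* $i$ and *gain* $g_e=W^y(i)-W^x(i)$. By the strong Markov property, $W^y(s)-W^x(s)$ equals $g_e$ times the probability of hitting $i$ before $4$ from $s$. By this and the performance-difference identity, each of

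$$\Lambda_c(y)-\Lambda_c(x),\qquad r(i,1)+P_{i,1}W^x-W^x(i),\qquad W^y(i)-r(i,0)-P_{i,0}W^y\tag{2}$$

is a positive multiple of $g_e$. The multipliers do not depend on $r$.

Put $D_i^c=\Lambda_c(\mathbf 1-e_i)-\Lambda_c(e_i)$. We claim that some $r$ makes all six $g_e$ and all six $D_i^c$ positive.

Suppose not. These twelve quantities are linear in $r$, so by Gordan's theorem a nontrivial nonnegative combination of them vanishes identically. For $i\ne j$, the sum $D_i^c+D_j^c$ is a positive combination of two gains. For example,

$$D_1^c+D_2^c=[\Lambda_c(011)-\Lambda_c(010)]+[\Lambda_c(101)-\Lambda_c(100)].$$

We may therefore assume that the vanishing combination uses at most one $D_i^c$ for each $c$. After relabeling, it uses neither $D_1^0$ nor $D_1^1$. We reach a contradiction by making the other ten quantities positive.

Fix $\eta>0$. Let $U$ solve

$$U(1)=1,\qquad U(4)=0,\qquad U(i)=\min_aP_{i,a}U-\eta\quad(i=2,3).$$

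A solution exists because this is the Bellman equation of a problem that stops on $\{1,4\}$, which every policy reaches. Set $r=0$ on the pairs used by $011$, and $r(s,a)=U(s)-P_{s,a}U$ on the pairs used by $100$. Then $W^{011}=0$ and $W^{100}=U$.

For $i\in\{2,3\}$, one edge of type $i$ starts at $100$ and the other ends at $011$. By (2), their gains are fixed positive multiples of $P_{i,1}U-U(i)$ and $P_{i,0}U-U(i)$. Both gains are thus positive, and at least one is $O(\eta)$.

It follows that $W^{110},W^{101}\ge U$ and $W^{010},W^{001}\le0$. So both edges of type $1$ have gain at least $1$.

Sum the changes in $\Lambda_c$ along either half of the hexagon from $010$ to $101$. This writes $D_2^c$ as a type-1 increment plus a type-3 increment minus a type-2 increment. Choosing the half whose type-2 gain is $O(\eta)$ shows that $D_2^c>0$ for small $\eta$. The same argument gives $D_3^c>0$, and the claim follows.

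For the $r$ given by the claim and for each $c$, every policy with two ones has larger $\Lambda_c$ than every policy with a single one. Suppose $\Lambda_c(111)$ were below both $\Lambda_c(110)$ and $\Lambda_c(101)$. Then each of $110$ and $101$ would beat both its neighbors on the face $x_1=1$. By the performance-difference identity, each would then beat the other, which is impossible. Similarly, $\Lambda_c(000)\le\max\{\Lambda_c(010),\Lambda_c(001)\}$.

Hence $r(4,c)$ can be chosen so that the excursion reward $r(4,c)+\Lambda_c(x)$ separates the spectator. ∎

**Corollary 4.2.** *A task that ignores two states, or one state when $k\ge3$, is universal exactly when it is a priority list.*

*Proof.* Suppose that peeling such a universal task gets stuck. Ignored states keep all their actions, since they have no decisive pair while $f$ is nonconstant.

A tree with all factors $1$ separates $f$ by a sum $\sum_s r(s,x_s)$. At each state with at least two actions left, keep two distinct actions that attain the largest and smallest $r$. No pair was decisive. So the best action at one such state with the worst elsewhere is rejected, and the worst at one such state with the best elsewhere is accepted. Thus $f$ is stuck on this binary box, and it is an exception by Lemma B.3.

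Only the spectator ignores a state, and it ignores exactly one. This settles the case of two ignored states.

If $k\ge3$, restore three actions at the ignored state and make it the root of a star. Let its $i$th action give factor $2$ to state $i$ and factor $1$ to the other two. With $u_i=r(i,1)-r(i,0)$, separation requires $2u_i<u_j+u_l$ whenever $\{i,j,l\}=\{1,2,3\}$. Summing over $i$ gives a contradiction. ∎

### B.3 Approximate Expression

In this subsection tasks take values $\pm1$ and policies are uniformly random, so $\langle f,f'\rangle=1-2\operatorname{dist}(f,f')$. We write $g=\sum_Yg_Y$ for the orthogonal (Efron–Stein) decomposition on a product space, and $g^{\le d}$ for the part with $|Y|\le d$ [7, Chapter 8]. Let $\partial_b=I-\mathbb E_b$, where $\mathbb E_b$ averages over coordinate $b$.

We use hypercontractivity in the following form [7, Chapter 10]: if $g=g^{\le d}$ on a product of uniform $k$-point spaces, then

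$$\|g\|_4^4\le(9k)^d\,\|g\|_2^4.\tag{3}$$

Low-degree concentration of Boolean decision lists is well known. We need a version that does not depend on the alphabet sizes.

**Lemma B.6.** *A priority list $h$ on any finite product probability space satisfies*

$$\|h-h^{\le d}\|_2^2\le2(8/9)^d\qquad\text{and}\qquad\Big(\sum_b\|\partial_bh\|_{4/3}^{4/3}\Big)^{3/4}\le4.$$

*Proof.* Delete repeated tests and append the missing ones with the default verdict, so that each coordinate–value pair is tested exactly once. An input $x$ then orders the coordinates $b$ by the position of $(b,x_b)$ in the list. Let $h^{(W)}(x)$ be the verdict of the first coordinate outside $W$, or $1$ if there is none.

For a set $Z$ of $j$ coordinates, let $A_Z$ be the event that $Z$ consists of the first $j$ coordinates in this order. Put $D_Z=\sum_{W\subseteq Z}(-1)^{|W|}h^{(W)}$. Outside $A_Z$, some $b\in Z$ comes after a coordinate not in $Z$, and the terms for $W$ and $W\cup\{b\}$ cancel. Hence $|D_Z|\le2^j\mathbf 1_{A_Z}$.

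The orthogonal projection $\partial_Z=\prod_{b\in Z}\partial_b$ annihilates $h^{(W)}$ for nonempty $W\subseteq Z$. So $\partial_Zh=\partial_ZD_Z$, and

$$\sum_Y\binom{|Y|}{j}\|h_Y\|_2^2=\sum_{|Z|=j}\|\partial_Zh\|_2^2\le4^j\sum_{|Z|=j}\Pr(A_Z)\le4^j.$$

Multiplying by $8^{-j}$ and summing over $j\ge0$ gives $\sum_Y(9/8)^{|Y|}\|h_Y\|_2^2\le2$, which implies the first bound. The second follows from $\|\partial_bh\|_{4/3}\le2\|D_{\{b\}}\|_{4/3}\le4\Pr(A_{\{b\}})^{3/4}$. ∎

**Theorem 4.3.** *Every task satisfies $\operatorname{err}_{\rm list}(f)-Kn^{-c}\le\max_T\operatorname{err}(f,T)\le\operatorname{err}_{\rm list}(f)$, with the maximum over covering $T$.*

*Proof.* The upper bound holds because priority lists are universal. For the lower bound, fix $\varepsilon\in(0,\frac12)$. Let $d$ be the least integer with $2(8/9)^d\le\varepsilon^2$, and set

$$B=\lceil(d+1)^2(9k)^d\varepsilon^{-4}\rceil,\qquad Q=\lceil2B/\varepsilon\rceil,\qquad \ell=\lceil\log_k(4B^2Q^4/\varepsilon)\rceil.$$

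Assume that

$$n\ge B+(d+1)(1+2B\ell)\,\varepsilon^{-2}.\tag{4}$$

We construct a covering $T$ with $\operatorname{err}(f,T)\ge\operatorname{err}_{\rm list}(f)-8\varepsilon$. Since $d=O(\log(1/\varepsilon))$, the right side of (4) is at most $\varepsilon^{-O_k(1)}$, so this proves the theorem. There are four steps.

**First, we partition the states.** Let $\iota_s=\sum_{Y\ni s,\,|Y|\le d}\|f_Y\|_2^2$, so that $\sum_s\iota_s\le d$. The set $J=\{s:\iota_s\ge d/B\}$ has at most $B$ elements.

Choose a uniformly random set $C\subseteq\mathcal S\setminus J$ of $1+(|J|+B)\ell$ *control states*. By (4), each state lies in $C$ with probability at most $\varepsilon^2/(d+1)$. Independently, give each state outside $J$ a uniform label in $\{1,\dots,B\}$. Let $I_b$ be the set of states with label $b$ that are not in $C$. The *blocks* are $I_1,\dots,I_B$ and the singletons of $J$. There are at most $2B$ blocks, some possibly empty.

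Let $\Pi$ be the orthogonal projection that keeps the components $Y$ meeting at most $d$ blocks. Let $g$ be the sum of the $f_Y$ with $|Y|\le d$ and $Y\cap C=\emptyset$.

A set $Y$ with $|Y|\le d$ contributes to $\Pi f-g$ only if it meets $C$. For a larger $Y$, fix $d+1$ of its elements. It contributes only if one of these lies in $C$ or two share a label. Therefore

$$\mathbb E\|\Pi f-g\|_2^2\le\varepsilon^2+(d+1)^2/B\le2\varepsilon^2.$$

Also,

$$\mathbb E\sum_{b=1}^B\Big(\sum_{s\in I_b}\iota_s\Big)^2\le\sum_{s\notin J}\iota_s^2+\frac{d^2}B\le\frac{2d^2}B\le2\varepsilon^4(9k)^{-d}.$$

By Markov's inequality, we can fix a partition for which

$$\|\Pi f-g\|_2^2\le6\varepsilon^2\qquad\text{and}\qquad\sum_{b=1}^B\Big(\sum_{s\in I_b}\iota_s\Big)^2\le6\varepsilon^4(9k)^{-d}.\tag{5}$$

**Second, we build the environment.** Identify $\mathcal A$ with $\{0,\dots,k-1\}$ and let $M=5B^2$. Make one control state the root. For each block, attach to the root a path of $\ell$ further control states, and make the states of the block children of the last state on that path. Edges leaving the root have factor $1$. Edges leaving the $j$th state of a path have factor $M^{ak^{j-1}}$, where $a$ is the action at that state. Let $T$ be given by Lemma B.2.

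Write $z$ for the actions on $C$ and $x_b$ for the actions on block $b$. Every task $f'$ realizable under $T$ accepts exactly when

$$\sum_bM^{t_b(z)}F_b(x_b)>\theta(z),\tag{6}$$

where the sum runs over all blocks and the functions $F_b$ do not depend on $z$. The integer $t_b(z)$ has the actions along the $b$th path as its base-$k$ digits. So the $t_b$ are independent and uniform on $\{0,\dots,k^\ell-1\}$.

**Third, we approximate $f'$ by priority lists on blocks.** We round to quantiles, as in the monotone approximations of [5]. For each $b$, let $q_0=\min F_b$, and for $1\le j\le Q$ let $q_j$ be the least $q$ with $\Pr(F_b\le q)\ge j/Q$. Let $\tilde F_b$ be $F_b$ rounded down to the set $\{q_0,\dots,q_Q\}$.

For each real $q$, the event $\tilde F_b\le q<F_b$ places $F_b$ strictly between two fixed consecutive quantiles. It therefore has probability at most $1/Q$. Fix $z$ and replace the $F_b$ in (6) by the $\tilde F_b$ one at a time. The blocks are independent, so the verdict changes with total probability at most $2B/Q\le\varepsilon$.

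A *gap* of block $b$ is a positive difference between two values of $\tilde F_b$. Each block has at most $Q^2$ gaps. Call $z$ *bad* if there are gaps $\delta,\delta'$ of distinct blocks $b,b'$ with

$$\frac1{2B}\le\frac{M^{t_b}\delta}{M^{t_{b'}}\delta'}\le2B.$$

Since $M>4B^2$, at most one value of $t_b$ satisfies this for given $\delta,\delta',t_{b'}$. Hence $z$ is bad with probability at most $4B^2Q^4/k^\ell\le\varepsilon$.

Suppose $z$ is not bad, and regard each block as a single coordinate. On any box, the nonzero ranges of the terms $M^{t_b}\tilde F_b$ are scaled gaps, so the largest exceeds the sum of the others. By Lemma B.1, peeling never gets stuck. The rounded function is therefore a priority list on blocks, which we call $h_z$.

For bad $z$, let $h_z\equiv1$. The function $h(z,\cdot)=h_z$ satisfies $\operatorname{dist}(f',h)\le2\varepsilon$.

**Fourth, we compare $h$ with ordinary priority lists.** For fixed $z$, the projection $\Pi$ truncates $h_z$ to degree $d$ in the block coordinates. Lemma B.6 gives $\|h-\Pi h\|_2\le\varepsilon$. Using (5), and the fact that $g$ does not depend on $z$,

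$$\langle f,f'\rangle\le\langle f,h\rangle+4\varepsilon\le\langle\Pi f,h\rangle+5\varepsilon\le\mathbb E_z\langle g,h_z\rangle+8\varepsilon.\tag{7}$$

Fix $z$. Reveal the actions on $J$, then those on $I_1,\dots,I_B$ in order. Let $\Delta_b$ be the martingale difference at the step revealing $I_b$, and let $g_0=\mathbb E[g\mid x_J]$. Then

$$\langle g,h_z\rangle=\langle g_0,h_z\rangle+\sum_{b=1}^B\langle\Delta_bg,\Delta_bh_z\rangle.$$

The function $\Delta_bg$ has degree at most $d$ in the original coordinates, and $\|\Delta_bg\|_2^2\le\sum_{s\in I_b}\iota_s$. By (3) and (5), $\sum_b\|\Delta_bg\|_4^4\le6\varepsilon^4$. The function $\Delta_bh_z$ is a conditional expectation of $\partial_bh_z$. So Hölder's inequality and Lemma B.6 give

$$\sum_b\langle\Delta_bg,\Delta_bh_z\rangle\le\Big(\sum_b\|\Delta_bg\|_4^4\Big)^{1/4}\Big(\sum_b\|\partial_bh_z\|_{4/3}^{4/3}\Big)^{3/4}\le4\cdot6^{1/4}\varepsilon<7\varepsilon.$$

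The blocks inside $J$ are single states. Thus fixing the actions on $I_1,\dots,I_B$ turns $h_z$ into an ordinary priority list $L$ on $J$, and $\langle g_0,h_z\rangle$ is the average of $\langle g_0,L\rangle$ over these fixings. Each such $L$ depends only on $J$, which is disjoint from $C$. Hence, by Lemma B.6,

$$\langle g_0,L\rangle=\langle f,L^{\le d}\rangle\le\langle f,L\rangle+\varepsilon\le1-2\operatorname{err}_{\rm list}(f)+\varepsilon.$$

Substituting into (7) gives $\langle f,f'\rangle\le1-2\operatorname{err}_{\rm list}(f)+16\varepsilon$. That is, $\operatorname{dist}(f,f')\ge\operatorname{err}_{\rm list}(f)-8\varepsilon$ for every $f'$ realizable under $T$. ∎

### B.4 Other Aspects

**Proposition 4.4.** *The tasks realizable by a single $r(s,a)$ on each finite set of covering transition functions are exactly the priority lists.*

*Proof.* Priority lists have this property by Section B.1. Conversely, suppose $f$ has it and is stuck on some box.

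Consider transition functions that ignore actions: $s_0$ moves to each $s\ne s_0$ with probability $p_s>0$ and otherwise stays, and every other state returns to $s_0$. The value is then a fixed positive multiple of $\sum_sN_sr(s,x_s)$, where $N_s/N_{s_0}=\gamma p_s$.

Let $b_{s_0}=1$, and let the other $b_s$ be sufficiently small and positive. For each state $i$, there is such a transition function $T_i$ whose $N$ is proportional to $b$ with its $i$th entry multiplied by $n$.

Take $r$ realizing $f$ under all the $T_i$, and choose $i$ to maximize the range of $b_ir(i,\cdot)$ on the box. Under $T_i$, the range of the $i$th term is at least the sum of the others. Lemma B.1 gives a decisive pair, a contradiction. ∎

**Proposition 4.5.** *For $n\ge4$, no strict total order on policies is induced by a reward under every covering $T$.*

*Proof.* Suppose $\prec$ is such an order. A covering $T$ that ignores actions shows that $\prec$ is induced by a sum of per-state terms. Choose three states other than $s_0$ and two actions at each, and fix the actions elsewhere. Label these states and actions so that $000\prec001\prec010\prec100$. Additivity then gives $101\prec110$.

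Define $T$ as follows. The start state moves uniformly to the states other than itself and state $1$. State $3$ moves to state $1$ with probability $\eta>0$ under action $0$, and with probability $1$ under every other action. All remaining probability goes to $s_0$. This $T$ is covering, and state visitation depends only on $x_3$. So for any reward,

$$V^x(s_0)=v(x_3)+N_1(x_3)u_1x_1+N_2(x_3)u_2x_2,$$

where the $N_i$ are discounted visit counts and $u_i=r(i,1)-r(i,0)$. Choose $\eta$ small enough that $N_1(1)\ge2N_1(0)$.

A reward inducing $\prec$ has $v(1)>v(0)$ and $N_1(0)u_1>N_2(0)u_2>0$. Hence

$$V^{101}(s_0)>v(0)+2N_1(0)u_1>V^{110}(s_0),$$

which contradicts $101\prec110$. ∎
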